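# Consistency of Parametric Basis Estimation via Moment Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Parametric Basis Estimation (PBE) fits a perturbed utility model at two levels: a Fenchel–Young criterion determines the utility parameters, and the Brier score determines the perturbation. Lin, Yin, and Liu (2026) proved that PBE is consistent by establishing uniform convergence of the losses, of the inner solution map, and of the profiled outer criterion. We give a shorter proof that needs none of these limits. After one auxiliary coordinate is added, the estimator satisfies a system of moment inequalities whose population version has a single solution. Wald's covering argument, which we give in full, then proves the theorem from the scalar law of large numbers.

The proof yields almost-sure convergence and requires a unique population inner solution only at the target perturbation. A logit–Sparsemax example shows that this hypothesis is strictly weaker. Consistency under a fixed perturbation follows as a special case.

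**Keywords:** Perturbed utility models; Fenchel–Young estimation; Bi-level estimation; Moment inequalities

## 1 Introduction

Perturbed Utility Models (PUMs) describe choice probabilities as maximizers of expected utility less a convex penalty (McFadden & Fosgerau, 2012; Fudenberg et al., 2015). The class contains multinomial logit as well as Sparsemax, which can assign zero probability to an alternative (Martins & Astudillo, 2016). For a known penalty, the Fenchel–Young loss of Blondel et al. (2020) provides a convex criterion for estimating linear utilities.

When the penalty is unknown, it must be estimated together with the utilities. Lin et al. (2026) proposed Parametric Basis Estimation (PBE) for this purpose. Their statistical analysis culminates in their Theorem 5, which states that the global bi-level solution is consistent although both levels use the same sample. Their proof, the only earlier one known to us, first controls the inner estimator uniformly over all perturbations and then studies the profiled outer criterion. Uniform control of an inner solution also underlies the analyses of generalized profiling by Qi and Zhao (2010) and of hyperparameter optimization by Franceschi et al. (2018).

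In this paper, we prove that theorem without analyzing a profile. Only two inner solutions matter: the one at the estimated perturbation and the one at the target perturbation. We treat both as coordinates of a single random vector. Their optimality, together with one outer comparison, gives inequalities between ordinary sample averages. Every point other than the target violates one of these inequalities in expectation, and compactness does the rest.

The tools are classical. The covering argument is due to Wald (1949); see also van der Vaart (1998, Theorem 5.14). Expressing lower-level optimality by inequalities is the value-function reformulation of bi-level programming (Ye & Zhu, 1995), and deterministic approximation of two-level problems was studied by Loridan and Morgan (1989). Stacking several estimators into one vector follows Newey (1984), while Chernozhukov et al. (2007) develop estimation from moment inequalities in general. The closest use of Wald's method is that of Aswani et al. (2018) for bi-level inverse optimization. There each lower-level problem involves one observation, whereas the PBE lower level is itself an estimator computed from the whole sample. Our contribution is the reduction that allows Wald's argument to handle both PBE levels at once.

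Section 2 defines the estimator and states the assumptions. Section 3 contains the complete consistency proof and compares it with the original. Section 4 treats correctly specified models and fixed perturbations, and Section 5 closes the paper. Proofs of the supplementary results are collected in the Electronic Companion.

## 2 Foundations of Parametric Basis Estimation

### 2.1 Formulation

An observation $Z=(X,Y)$ consists of an attribute matrix $X\in\mathbb R^{K\times d}$ and a one-hot choice vector $Y\in\mathbb R^K$. Utility parameters $\beta$ range over $\mathcal B\subset\mathbb R^d$, and perturbation weights $\omega$ range over $\mathcal W\subset\mathbb R^J$. Each $\omega$ specifies a proper, closed function $\Lambda_\omega$ on the probability simplex $\Delta$ that is strictly convex where finite. In PBE, $\Lambda_\omega=\sum_j\omega_jF_j$ for a fixed dictionary of leaf-level and nest-level functions $F_j$.

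The surplus is
$$
\Omega_\omega(V):=\max_{q\in\Delta}\{q^\top V-\Lambda_\omega(q)\},
\tag{1}
$$
and the choice probability $p(X;\beta,\omega)$ is the unique maximizer at $V=X\beta$. The inner and outer losses are
$$
\ell(Z;\beta,\omega):=\Omega_\omega(X\beta)-Y^\top X\beta,
\qquad
b(Z;\beta,\omega):=\|Y-p(X;\beta,\omega)\|^2 .
$$
PBE dictionaries vanish at the vertices of $\Delta$, so $\ell$ equals the Fenchel–Young gap used by Lin et al. (2026).

We write $P_N$ for the average over $Z_1,\dots,Z_N$ and $P$ for expectation, and we usually suppress the argument $Z$. Given a ridge coefficient $\theta_N$, a PBE estimator is any solution of
$$
\hat\beta_N(\omega)\in\operatorname*{arg\,min}_{\beta\in\mathcal B}
\bigl\{P_N\ell(\beta,\omega)+\theta_N\|\beta\|^2\bigr\},
\qquad
\hat\omega_N\in\operatorname*{arg\,min}_{\omega\in\mathcal W}
P_Nb\bigl(\hat\beta_N(\omega),\omega\bigr).
\tag{2}
$$
The set of population inner solutions is $\mathcal B^\dagger(\omega):=\operatorname*{arg\,min}_{\beta\in\mathcal B}P\ell(\beta,\omega)$.

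### 2.2 Regularity and Separation

**Assumption 1 (Regularity).**

1. The observations are independent and distributed as $Z$.
2. The sets $\mathcal B$ and $\mathcal W$ are nonempty and compact, and $0\le\theta_N\to0$.
3. The losses $\ell$ and $b$ are measurable in $Z$. For almost every $Z$, they are continuous on $\mathcal B\times\mathcal W$ and bounded there in absolute value by $M(Z)$, where $PM<\infty$.

We discard the null set on which the third condition fails.

**Assumption 2 (Population Separation).** There is a pair $(\beta_0,\omega_0)\in\mathcal B\times\mathcal W$ such that

- (a) $\mathcal B^\dagger(\omega_0)=\{\beta_0\}$;
- (b) $Pb(\beta,\omega)>Pb(\beta_0,\omega_0)$ whenever $\omega\ne\omega_0$ and $\beta\in\mathcal B^\dagger(\omega)$.

Both assumptions follow from the hypotheses of Lin et al. (2026, Theorem 5). Their Uniform Regularity assumption imposes the first two conditions of Assumption 1, with $\mathcal B$ also convex and $\theta_N>0$, and imposes the third on $\ell$. It also requires $p$ to be measurable and continuous in the parameters, which gives the third condition for $b$ because $0\le b\le2$.

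Their Profile Well-Posedness assumption requires $\mathcal B^\dagger(\omega)$ to be a singleton $\{\beta^\dagger(\omega)\}$ for every $\omega$. They further assume (a), and that $\omega_0$ is the unique minimizer of $Q(\omega):=Pb(\beta^\dagger(\omega),\omega)$, which is then exactly (b). Neither their theorem nor ours assumes correct specification.

## 3 Consistency through Moment Inequalities

### 3.1 The Consistency Theorem

The target $(\beta_0,\omega_0)$ is generally infeasible for the sample problem, so the estimator cannot be compared with it directly. The available competitor is $(\hat\beta_N(\omega_0),\omega_0)$. We therefore carry $\hat\beta_N(\omega_0)$ through the proof as an extra coordinate.

**Theorem 1 (Strong Consistency of PBE).** *Under Assumptions 1 and 2, every sequence of solutions of Eq. (2) satisfies*
$$
\bigl(\hat\beta_N(\hat\omega_N),\hat\omega_N\bigr)\longrightarrow(\beta_0,\omega_0)
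\qquad\text{almost surely.}
$$
*In particular, measurable solutions converge in probability.*

*Proof.* Write $t=(\beta,\omega,\alpha)$ for a point of the compact set $T:=\mathcal B\times\mathcal W\times\mathcal B$, and put
$$
t_N:=\bigl(\hat\beta_N(\hat\omega_N),\hat\omega_N,\hat\beta_N(\omega_0)\bigr),
\qquad
t_0:=(\beta_0,\omega_0,\beta_0).
$$
Let $\mathcal F$ consist of the following functions of $(Z;t)$:
$$
\begin{aligned}
&\text{(i)}&&\ell(\alpha,\omega_0)-\ell(\beta_0,\omega_0),\\
&\text{(ii)}&&\ell(\beta,\omega)-\ell(\gamma,\omega),\quad\text{one for each }\gamma\in\mathcal B,\\
&\text{(iii)}&&b(\beta,\omega)-b(\alpha,\omega_0).
\end{aligned}
$$

*Sample inequalities.* Use inner optimality at $\omega_0$ for (i), inner optimality at $\hat\omega_N$ for (ii), and outer optimality against $\omega_0$ for (iii). This gives
$$
P_Nf(t_N)\le r_N:=\theta_N\max_{\gamma\in\mathcal B}\|\gamma\|^2
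\qquad\text{for all }f\in\mathcal F.
\tag{3}
$$

*Population inequalities.* Suppose that $Pf(t)\le0$ for all $f\in\mathcal F$. Then (i) and Assumption 2(a) give $\alpha=\beta_0$, and (ii) gives $\beta\in\mathcal B^\dagger(\omega)$. Now (iii) and Assumption 2(b) force $\omega=\omega_0$, and hence $\beta=\beta_0$. Thus every $t\ne t_0$ has some $f\in\mathcal F$ with $Pf(t)>0$.

*Covering.* Fix such $t$ and $f$. For an open ball $U$ of $T$ centered at $t$, let $g(Z):=\inf_{s\in U}f(Z;s)$. By continuity, the infimum can be taken over a countable dense subset, so $g$ is measurable. Also $|g|\le2M$, and $g(Z)\to f(Z;t)$ as $U$ shrinks. By dominated convergence, we can choose $U$ so that $Pg>0$. If $t_N\in U$, then $P_Ng\le P_Nf(t_N)\le r_N$.

Given $\varepsilon>0$, finitely many of these balls cover the compact set $\{t\in T:\|t-t_0\|\ge\varepsilon\}$. For the corresponding functions $g_1,\dots,g_m$,
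$$
\{\|t_N-t_0\|\ge\varepsilon\}\subseteq\bigcup_{j=1}^m\{P_Ng_j\le r_N\}.
\tag{4}
$$
The strong law of large numbers gives $P_Ng_j\to Pg_j>0$ almost surely, while $r_N\to0$. Hence, almost surely, the event on the right occurs for only finitely many $N$. Taking $\varepsilon=1,\tfrac12,\tfrac13,\dots$ proves that $t_N\to t_0$ almost surely. ∎

The balls and the functions $g_j$ do not depend on the sample. This is why reusing observations at the two levels needs no separate treatment. The proof also uses no property of $\ell$ and $b$ beyond Assumptions 1 and 2.

Approximate solutions are covered as well. If the problems in Eq. (2) are solved to within $\delta_N$ in objective value, Eqs. (3) and (4) hold with $r_N+\delta_N$ in place of $r_N$. Measurable solutions therefore converge in probability whenever $\delta_N=o_p(1)$. This includes the extension that Lin et al. (2026) state after their theorem.

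### 3.2 Comparison with the Profile Argument

The original proof (Lin et al., 2026, Appendix EC.1) has six stages:

1. It invokes uniform laws of large numbers for $\ell$ and $b$.
2. It obtains continuity of $\beta^\dagger$ from the maximum theorem.
3. It proves an inner separation bound uniform in $\omega$ and deduces uniform convergence of $\hat\beta_N$ to $\beta^\dagger$.
4. It combines this with uniform continuity of $Pb$ to obtain uniform convergence of the outer profile.
5. It proves a separation bound for $Q$ and applies the argmin theorem to $\hat\omega_N$.
6. It returns to the inner level to prove convergence of $\hat\beta_N(\hat\omega_N)$.

Our covering step is a one-sided form of the standard proof of the uniform law invoked in stage 1 (Jennrich, 1969). Applied to $\mathcal F$, it already proves the theorem. Stages 2–6 are replaced by the two direct checks of the sample and population inequalities.

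Since the map $\beta^\dagger$ never appears, it need not be single-valued. This matters even for the two most familiar perturbations.

**Example 1 (A Logit–Sparsemax Dictionary).** Consider two alternatives with utilities $(x^\top\beta,0)$ and $\mathcal B=[-2,2]^2$. Let $x=(1,0)$ with probability $1/2$, and let $x=(4,1)$ and $x=(4,-1)$ each have probability $1/4$. For $\omega=(1-w,w)$ with $0\le w\le1$, set
$$
\Lambda_\omega(q)=\sum_{i=1}^2\Bigl\{(1-w)\,q_i\log q_i+\tfrac32\,w\,q_i(q_i-1)\Bigr\}.
$$
Both scalar bases vanish at $0$ and $1$ and have integral $-1/4$, so they satisfy the PBE normalization. Generate choices from the logit model with $w=0$ and $\beta_0=(\log3,0)$.

Assumptions 1 and 2 hold, and Theorem 1 applies. At $w=1$, however, every $\beta=(99/82,s)$ with $|s|\le1$ solves the population inner problem, so Profile Well-Posedness fails. Appendix EC.2 verifies these claims.

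## 4 Recovery of Utility and Perturbation Parameters

Theorem 1 is complete as it stands. To make its main applications self-contained, we now connect Assumption 2 to the data-generating parameters. The population identities used here are standard and also appear in Lin et al. (2026). Write $p_0(X):=\mathbb E[Y\mid X]$.

### 4.1 Correctly Specified Models

**Proposition 1 (Separation under Correct Specification).** *Suppose that $\ell$ is integrable at every parameter value, and that $(\beta_0,\omega_0)$ is the unique pair in $\mathcal B\times\mathcal W$ with $p(X;\beta,\omega)=p_0(X)$ almost surely. Then Assumption 2 holds.*

*Proof.* Given in Appendix EC.1.1. ∎

The required uniqueness follows from the Joint Excitation condition of Lin et al. (2026), by their argument. Assume, as they do, that the bases are differentiable at $p_0(X)$ along the face determined by its support. Let $x_i^\top$ be row $i$ of $X$, and let $D_{ik}$ denote differentiation in the direction $e_i-e_k$. Any pair generating $p_0$ satisfies the first-order conditions
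$$
(x_i-x_k)^\top\beta=\sum_j\omega_jD_{ik}F_j(p_0(X))
\quad\text{for all }i,k\text{ in the support of }p_0(X),\ \text{almost surely}.
\tag{5}
$$
Joint Excitation, in both its full-support and sparse forms, says that this linear system has no nonzero solution in $\operatorname{span}(\mathcal B-\mathcal B)\times\operatorname{span}(\mathcal W-\mathcal W)$. The difference of two generating pairs is a solution in that space, so it vanishes. Thus correct specification, Joint Excitation, and Assumption 1 suffice for strong consistency.

### 4.2 Estimation under a Fixed Perturbation

Taking $\mathcal W$ to be a single point recovers the other consistency result of Lin et al. (2026, Theorem 1), including sparse and extended-valued perturbations.

**Corollary 1 (Strong Consistency for a Fixed Perturbation).** *Fix a perturbation $\Lambda$ as in Section 2.1. Let the observations be i.i.d. with $\mathbb E\|X\|<\infty$, and let $\mathcal B$ be compact. Suppose that $\beta_0$ is the unique element of $\mathcal B$ with $p(X;\beta)=p_0(X)$ almost surely. Then every sequence of minimizers of $P_N\ell$ over $\mathcal B$ converges to $\beta_0$ almost surely.*

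*Proof.* Given in Appendix EC.1.2. ∎

## 5 Concluding Remarks

Consistency of PBE rests on inner optimality at the estimated weights, inner optimality at the target weights, and one outer comparison between them. Written as moment inequalities, these facts reduce the theorem to finitely many scalar laws of large numbers for each accuracy level. The argument covers misspecified models and approximate solutions, and it requires neither convexity of $\mathcal B$ nor uniqueness of the inner solution away from the target.

Like the original theorem, the result concerns a fixed dictionary and globally optimal or nearly optimal solutions. We have not revisited the separate results of Lin et al. (2026) on asymptotic normality under a fixed perturbation or on stationarity of their algorithm.

## References

Aswani, A., Shen, Z.-J. M., & Siddiq, A. (2018). Inverse optimization with noisy data. *Operations Research, 66*(3), 870–892.

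Blondel, M., Martins, A. F. T., & Niculae, V. (2020). Learning with Fenchel–Young losses. *Journal of Machine Learning Research, 21*(35), 1–69.

Chernozhukov, V., Hong, H., & Tamer, E. (2007). Estimation and confidence regions for parameter sets in econometric models. *Econometrica, 75*(5), 1243–1284.

Franceschi, L., Frasconi, P., Salzo, S., Grazzi, R., & Pontil, M. (2018). Bilevel programming for hyperparameter optimization and meta-learning. *Proceedings of the 35th International Conference on Machine Learning*.

Fudenberg, D., Iijima, R., & Strzalecki, T. (2015). Stochastic choice and revealed perturbed utility. *Econometrica, 83*(6), 2371–2409.

Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Annals of Mathematical Statistics, 40*(2), 633–643.

Lin, X., Yin, Y., & Liu, T. (2026). *Fenchel–Young estimators of perturbed utility models*. arXiv:2602.21376.

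Loridan, P., & Morgan, J. (1989). A theoretical approximation scheme for Stackelberg problems. *Journal of Optimization Theory and Applications, 61*, 95–110.

Martins, A. F. T., & Astudillo, R. F. (2016). From softmax to sparsemax: A sparse model of attention and multi-label classification. *Proceedings of the 33rd International Conference on Machine Learning*.

McFadden, D., & Fosgerau, M. (2012). *A theory of the perturbed consumer with general budgets*. NBER Working Paper 17953.

Newey, W. K. (1984). A method of moments interpretation of sequential estimators. *Economics Letters, 14*, 201–206.

Qi, X., & Zhao, H. (2010). Asymptotic efficiency and finite-sample properties of the generalized profiling estimation of parameters in ordinary differential equations. *Annals of Statistics, 38*(1), 435–481.

van der Vaart, A. W. (1998). *Asymptotic statistics*. Cambridge University Press.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics, 20*(4), 595–601.

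Ye, J. J., & Zhu, D. L. (1995). Optimality conditions for bilevel programming problems. *Optimization, 33*(1), 9–27.

---

# Electronic Companion

## EC.1 Proofs

### EC.1.1 Proof of Proposition 1

Abbreviate $p_0=p_0(X)$. Since $p_0$ attains the maximum in Eq. (1) at the true parameters, $\Omega_{\omega_0}(X\beta_0)=p_0^\top X\beta_0-\Lambda_{\omega_0}(p_0)$. Conditioning on $X$ therefore gives
$$
P\ell(\beta,\omega_0)-P\ell(\beta_0,\omega_0)
=\mathbb E\bigl[\Omega_{\omega_0}(X\beta)-\{p_0^\top X\beta-\Lambda_{\omega_0}(p_0)\}\bigr].
$$
By Eq. (1), the integrand is nonnegative and vanishes exactly when $p(X;\beta,\omega_0)=p_0$. Its expectation is thus positive unless $\beta=\beta_0$, which proves (a).

Next, $\mathbb E[Y-p_0\mid X]=0$ gives
$$
Pb(\beta,\omega)-Pb(\beta_0,\omega_0)=\mathbb E\|p(X;\beta,\omega)-p_0\|^2 .
$$
This is positive for every $(\beta,\omega)\ne(\beta_0,\omega_0)$, which proves (b).

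### EC.1.2 Proof of Corollary 1

We have
$$
\ell(Z;\beta)=\max_{q\in\Delta}\{(q-Y)^\top X\beta-\Lambda(q)\},
\qquad \|q-Y\|\le\sqrt2 .
$$
Hence $\ell$ is $\sqrt2\,\|X\|$-Lipschitz in $\beta\in\mathbb R^d$, with $\|X\|$ the operator norm. At $\beta=0$ it equals the finite constant $-\min_\Delta\Lambda$. It is therefore continuous and has an integrable envelope on $\mathcal B$.

Take $\mathcal W=\{\omega_0\}$ and $\theta_N=0$. Proposition 1 gives Assumption 2(a), and Assumption 2(b) is vacuous. The outer loss plays no role, so we may replace it by zero. Assumption 1 then holds, and Theorem 1 gives the conclusion.

## EC.2 Detailed Derivations for Example 1

**Regularity.** The objective in Eq. (1) is jointly continuous in $(q,\beta,\omega)$. Along a convergent parameter sequence, every cluster point of the maximizers therefore maximizes the limiting objective. Uniqueness of the maximizer makes $p$, and hence both losses, continuous. Since $Z$ takes finitely many values, the losses are bounded. Assumption 1 thus holds for i.i.d. sampling and any nonnegative $\theta_N\to0$.

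**Separation.** The true probability of the first alternative is $3/4$ at $x=(1,0)$ and $81/82$ at $x=(4,\pm1)$. For an interior probability $\pi$ of this alternative, Eq. (5) reads
$$
x^\top\beta=(1-w)\log\frac{\pi}{1-\pi}+w(6\pi-3).
$$
Any parameters generating the true probabilities therefore satisfy
$$
\beta_1=(1-w)\log3+\tfrac32w,
\qquad
4\beta_1\pm\beta_2=4(1-w)\log3+\tfrac{120}{41}w .
$$
These equations give $\beta_2=0$ and $6w=\tfrac{120}{41}w$. Hence $w=0$ and $\beta=\beta_0$, and Proposition 1 yields Assumption 2.

**Nonuniqueness at $w=1$.** The predicted probability of the first alternative is now $\tfrac12+\tfrac16x^\top\beta$, truncated to $[0,1]$. Take $\beta=(99/82,s)$ with $|s|\le1$. The prediction is $115/164$ at $x=(1,0)$. It is $1$ at $x=(4,\pm1)$, where $x^\top\beta\ge\tfrac{198}{41}-1>3$.

The maximizer in Eq. (1) is a subgradient of the surplus. The convex function $P\ell(\cdot,\omega)$ therefore has at $\beta$ the subgradient
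$$
\mathbb E\bigl[X^\top\{p(X;\beta,\omega)-p_0(X)\}\bigr]
=\frac12\Bigl(\frac{115}{164}-\frac34\Bigr)(1,0)
+\frac14\cdot\frac1{82}\bigl\{(4,1)+(4,-1)\bigr\}
=(0,0).
$$
Every such $\beta$ is consequently a population inner minimizer.
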